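\documentclass[12pt, letterpaper]{article}

\usepackage{enumitem}
\usepackage{amsfonts}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[numbers, sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{argmax}

\title{Piecewise M-Stationarity and B-Stationarity for Mathematical Programs with Disjunctive and Cone Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mathematical programs with complementarity constraints (MPCCs), B-stationarity is equivalent under MPCC-GCQ to piecewise M-stationarity, which asks every branch to have a KKT multiplier that is also an M-multiplier. This paper extends the equivalence beyond MPCCs. First, for an arbitrary closed constraint set, we prove that B-stationarity holds exactly when every branch has a KKT multiplier that is an average of M-multipliers. Next, we show that one M-multiplier per branch suffices for all matroid and knapsack constraints on the signs of the constraint functions, a class that contains MPCCs. For overlapping complementarity constraints, one multiplier always suffices if and only if the conflict graph has no induced path on four vertices. Last, for complementarity over a convex cone, we prove the equivalence with one Clarke multiplier per branch. At the vertex of a proper cone, these multipliers can always be replaced by M-multipliers if and only if the cone is simplicial. The disjunctive results need only the Guignard condition, and metric subregularity is sufficient for the others.
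\end{abstract}

\noindent
{\bf Keywords:} B-stationarity; Piecewise M-stationarity; Disjunctive programs; Cone complementarity; Matroids; Constraint qualifications

\section{Introduction}

The subject of this paper is the problem
\begin{equation} \label{gen}
\min \; f(z) \quad {\rm s.t.} \quad F(z) \in D,
\end{equation}
in which $(f,F):\R^n \to \R^{1+q}$ is continuously differentiable and $D \subseteq \R^q$ is closed. The model case, with $F=(-g,-h,G,H)$, is the mathematical program with complementarity constraints (MPCC)
\begin{equation} \label{mpcc}
\min \; f(z) \quad {\rm s.t.} \quad g(z) \leq 0, \;\; h(z)=0, \;\; 0 \leq G(z) \perp H(z) \geq 0.
\end{equation}
Fix a feasible point $\bar z$, and let $T$ be the Bouligand tangent cone of $D$ at $F(\bar z)$. Write $N_T$ for the limiting normal cone of $T$, and put $\M(T)=-N_T(0)$. A vector $\lambda \in \R^q$ is
\begin{itemize}
\item a \emph{multiplier}, if $\nabla f(\bar z)=\nabla F(\bar z)\lambda$;
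\item an \emph{M-multiplier}, if in addition $\lambda \in \M(T)$.
\end{itemize}
For (\ref{mpcc}), the M-multipliers are the usual multipliers of M-stationarity. On the biactive set $\beta(\bar z)=\{i \,|\, G_i(\bar z)=H_i(\bar z)=0\}$ they satisfy $\lambda_i^G,\lambda_i^H \geq 0$ or $\lambda_i^G\lambda_i^H=0$.

In general $N_T(0) \subseteq N_D(F(\bar z))$ \cite[Proposition 6.27]{rw}. Equality holds if $D$ is a finite union of polyhedra, or if $D$ is a cone and $F(\bar z)=0$. Thus our existence results and our counterexamples remain valid if M-multipliers are defined through $N_D(F(\bar z))$. We use two further facts about closed cones: $N_T(y) \subseteq N_T(0)$ for all $y \in T$, by scaling, and $\M(T_1 \times T_2)=\M(T_1)\times\M(T_2)$ \cite[Proposition 6.41]{rw}.

\subsection{First-Order Conditions and Constraint Qualifications}

Let $\mathcal T(\bar z)$ be the tangent cone of the feasible set. It is contained in the linearized cone
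\begin{equation*}
\mathcal T^{\rm lin}(\bar z)=\{d \,|\, \nabla F(\bar z)^Td \in T\}.
\end{equation*}
With the notation $C^*=\{w \,|\, w^Ty \geq 0, \, \forall y \in C\}$, the point $\bar z$ is \emph{B-stationary} if $\nabla f(\bar z) \in \mathcal T(\bar z)^*$. Every local minimizer has this property. The Guignard constraint qualification (GCQ) is the equality $\mathcal T(\bar z)^*=\mathcal T^{\rm lin}(\bar z)^*$. We work under the assumption used for M-stationarity in \cite[Proposition 1]{bg}:
\begin{enumerate}[label=(A)]
\item GCQ holds at $\bar z$, and there is $\kappa>0$ such that
\begin{equation} \label{leb}
\dist(d,\mathcal T^{\rm lin}(\bar z)) \leq \kappa \dist(\nabla F(\bar z)^Td,T), \quad \forall d \in \R^n.
\end{equation}
\end{enumerate}
If (\ref{gen}) is \emph{disjunctive}, that is, $D$ is a finite union of polyhedra, then (\ref{leb}) follows from Hoffman's bound on each piece. In that case (A) is just GCQ, and for (\ref{mpcc}) it is MPCC-GCQ. For any closed $D$, (A) is implied by metric subregularity of $z \mapsto F(z)-D$ at $(\bar z,0)$; see \cite[Section 2]{bg}.

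\subsection{Degeneracy and Branch Multipliers}

When $\beta(\bar z) \neq \emptyset$, an MPCC has one branch for each partition $(\beta_1,\beta_2)$ of $\beta(\bar z)$, on which $G_i=0$ for $i \in \beta_1$ and $H_i=0$ for $i \in \beta_2$. An M-multiplier need not exclude descent along all of them. Wang and Biegler \cite{wb} call $\bar z$ \emph{piecewise M-stationary} if every partition has an M-multiplier with
\begin{equation} \label{pw}
\begin{aligned}
&\lambda_i^G,\lambda_i^H \geq 0 \quad\text{or}\quad \lambda_i^G<0,\ \lambda_i^H=0, &&\forall i \in \beta_1,\\
&\lambda_i^G,\lambda_i^H \geq 0 \quad\text{or}\quad \lambda_i^G=0,\ \lambda_i^H<0, &&\forall i \in \beta_2.
\end{aligned}
\end{equation}
Their main stationarity result is the equivalence of this property to B-stationarity under MPCC-GCQ \cite[Corollary 2.5]{wb}. The rule (\ref{pw}) had been established for local minimizers by Harder \cite{harder2}, who named it P$_\alpha$-stationarity. He combined the KKT multipliers of the branches by means of the Poincar\'e--Miranda theorem, and he also treated vanishing constraints. In the preceding paper \cite[Section 4]{harder1}, he asked how far the method of combining branch multipliers extends to other disjunctive programs.

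The results available for wider classes are of a different kind. For disjunctive programs, Flegel, Kanzow and Outrata \cite{fko} proved M-stationarity under GCQ. Benko and Gfrerer \cite[Theorem 4]{bg} obtained $\mathcal Q_M$-stationarity, which supplies an M-multiplier for \emph{some} branch. Gfrerer \cite{gfrerer} characterized B-stationarity by extended M-stationarity, in which the multipliers are indexed by critical directions. C- and M-stationarity for semidefinite and second-order cone complementarity were derived in \cite{dsy,yz}. We are not aware of a counterpart of (\ref{pw}) in these settings.

\subsection{Outline}

Section \ref{sec:gen} treats an arbitrary closed set $D$. Under (A), B-stationarity is equivalent to the existence, on every branch, of a KKT multiplier in the convex hull of the M-multipliers (Corollary \ref{cor:avg}). Section \ref{sec:one} removes the convex hull for a class of constraints built from matroids and knapsacks (Theorem \ref{thm:sign}), and determines the conflict graphs for which it can be removed (Corollary \ref{cor:graph}). Section \ref{sec:cone} proves an equivalence with one Clarke multiplier per branch for complementarity over convex cones (Theorem \ref{thm:clarke}), and determines the branches that always have an M-multiplier (Theorem \ref{thm:split}).

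Theorems \ref{thm:sign} and \ref{thm:clarke} each contain \cite[Corollary 2.5]{wb} as a special case, with the same constraint qualification. Their proofs use no result of \cite{wb} or \cite{harder2}. The Bounding Algorithm of \cite{wb} is not considered here.

\section{Piecewise M-Stationarity} \label{sec:gen}

\subsection{Definition}

A \emph{branch} is a closed convex cone $P \subseteq T$, and a \emph{branch family} is a collection $\mathcal P$ of branches whose union is $T$. The family may be infinite. A \emph{KKT multiplier of $P$} is a multiplier that belongs to $P^*$.

\begin{definition}
Relative to a branch family $\mathcal P$, the feasible point $\bar z$ is
\begin{enumerate}[label=(\roman*)]
\item piecewise M-stationary, if every $P \in \mathcal P$ has a KKT multiplier that is an M-multiplier;
\item piecewise M-stationary on average, if every $P \in \mathcal P$ has a KKT multiplier that is a convex combination of M-multipliers.
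\end{enumerate}
\end{definition}

For an MPCC with its partitions, (i) is the condition (\ref{pw}).

Many constraints restrict only the signs of the components of $F$; they belong to the ortho-disjunctive class of \cite{bch}. To describe them, let $E=\{\pm1,\dots,\pm q\}$. Let $u_i$ be the $i$th unit vector and $u_{-i}=-u_i$. For $y \in \R^q$ and $e \in E$, put
\begin{equation*}
y_e=u_e^Ty, \qquad \sigma(y)=\{e \in E \,|\, y_e>0\}.
\end{equation*}
An \emph{independence system} $\Sigma$ on a finite set is a nonempty family of subsets, called independent, that is closed under taking subsets. For such a system on $E$ and for $I \in \Sigma$, define
\begin{equation*}
D_\Sigma=\{y \,|\, \sigma(y) \in \Sigma\}, \qquad P_I=\{y \,|\, \sigma(y) \subseteq I\}.
\end{equation*}
The cones $P_I$ with $I$ maximal form the \emph{standard} branch family of $D_\Sigma$. We have $\lambda \in P_I^*$ if and only if $\lambda_e \geq 0$ for all $e \in I$.

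\begin{lem} \label{lem:normal}
A vector $\lambda$ belongs to $\M(D_\Sigma)$ if and only if there is $J \in \Sigma$, containing no pair $\{i,-i\}$, such that
\begin{equation} \label{msign}
\lambda_e=0 \text{ for all } e \in J, \qquad J \cup \{e\} \notin \Sigma \text{ whenever } \lambda_e<0.
\end{equation}
\end{lem}

\begin{proof}
Let $y \in D_\Sigma$ and $J=\sigma(y)$. For small $t>0$, the set $D_\Sigma$ contains $y \pm tu_e$ if $e \in J$, and it contains $y+tu_e$ if $J \cup \{e\} \in \Sigma$. Hence (\ref{msign}) holds whenever $-\lambda$ is a regular normal at $y$. Conversely, every $y' \in D_\Sigma$ near $y$ has $\sigma(y') \supseteq J$, so (\ref{msign}) gives
\begin{equation*}
\lambda^T(y'-y)=\sum_{e \in \sigma(y') \setminus J}\lambda_e y'_e \geq 0.
\end{equation*}
Thus (\ref{msign}) describes the negative of the regular normal cone at $y$. There are finitely many such cones, and their union is $\M(D_\Sigma)$.
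\end{proof}

An instance is the set of overlapping complementarity constraints
\begin{equation*}
D_\Gamma=\{y \geq 0 \,|\, y_iy_j=0 \text{ for every edge } ij \text{ of } \Gamma\},
\end{equation*}
where $\Gamma$ is a simple graph on $\{1,\dots,q\}$, the \emph{conflict graph}. The independent sets are the stable sets of $\Gamma$. By Lemma \ref{lem:normal}, $\lambda \in \M(D_\Gamma)$ means that $\lambda$ vanishes on a stable set containing a neighbor of every vertex $i$ with $\lambda_i<0$.

\subsection{Illustrative Examples} \label{sec:eg}

Given a closed cone $D_0$ and two vectors $\lambda^0,\lambda^1$, consider the test problem
\begin{equation} \label{test}
\begin{aligned}
\min_{y,\xi} \quad &\xi &\quad{\rm multipliers}\\
{\rm s.t.} \quad &\xi-(\lambda^0)^Ty \geq 0, &1-t\\
&\xi-(\lambda^1)^Ty \geq 0, &t\\
&y \in D_0. &\lambda^t
\end{aligned}
\end{equation}
Its feasible set is a closed cone and equals the linearized cone at the origin. Projecting $y$ onto $D_0$ and then increasing $\xi$ proves (\ref{leb}). Hence (A) holds at the origin, which is a global minimizer provided that
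\begin{equation} \label{two}
\max\{(\lambda^0)^Ty,(\lambda^1)^Ty\} \geq 0, \quad \forall y \in D_0.
\end{equation}
The multipliers are the vectors $(1-t,t,\lambda^t)$ with $\lambda^t=(1-t)\lambda^0+t\lambda^1$. The M-multipliers are those with $t \in [0,1]$ and $\lambda^t \in \M(D_0)$.

\subsubsection{Information lost in an MPCC formulation}

Let $D_0=D_\Gamma$ for a triangle, and let $\lambda^t=(1,t-1,-t)$. Then (\ref{two}) holds, and every $t \in [0,1]$ gives a KKT multiplier of the branch $y_2=y_3=0$. Only $t=0$ and $t=1$ give M-multipliers.

Now write the constraint as three complementarity pairs $(y_1,y_2)$, $(y_2,y_3)$, $(y_3,y_1)$. The pair multipliers $(1,0)$, $(t-1,0)$, $(-t,0)$ add up to $\lambda^t$. They satisfy (\ref{pw}) with $\beta_1=\{2,3\}$ and $\beta_2=\{1\}$ for \emph{every} $t \in [0,1]$. The condition for $D_\Gamma$ is therefore more restrictive on the multipliers than the condition for its pairwise formulation.

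\subsubsection{A minimizer that is not piecewise M-stationary} \label{eg:path}

Let $D_0=D_\Gamma$ for the path with edges $12$, $23$, $34$. Fix $0<t_1<t_2<1$, and let
\begin{equation} \label{path}
\lambda^t=(t_2-t,\; t-1,\; -t,\; t-t_1).
\end{equation}
The maximal stable sets are $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$. Their KKT multipliers correspond to $t=0$, $t=1$ and $t \in [t_1,t_2]$, respectively. In particular, (\ref{two}) holds.

For $0<t<1$, the second and third components of $\lambda^t$ are negative. An M-multiplier would then have to vanish at both $1$ and $4$, which is impossible. The M-multipliers are given by $t=0$ and $t=1$ only. The branch $\{1,4\}$ has none, although it has an average of the two.

No fixed number of terms suffices for such averages. Take $l$ independent copies of this problem with disjoint intervals $[t_1,t_2]$, add their objectives, and select the branch $\{1,4\}$ in each copy. In a convex combination of $k$ M-multipliers, the value of $t$ in each copy is the sum of a subset of the $k$ weights. These $l$ values must be distinct, so $k \geq \log_2 l$.

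\subsection{Equivalence to B-stationarity}

\subsubsection{Covering sets of multipliers}

We say that a set $\Lambda$ \emph{covers} $T$ if for every $y \in T$ there is $\lambda \in \Lambda$ with $\lambda^Ty \geq 0$. For a nonempty compact convex set $\Lambda$, this means that the support function $s_\Lambda(y)=\max_{\lambda \in \Lambda}\lambda^Ty$ is nonnegative on $T$. In that case
\begin{equation} \label{meet}
\Lambda \cap P^* \neq \emptyset \quad \text{for every branch } P,
\end{equation}
since strict separation of $\Lambda$ from $P^*$ would give $y \in P^{**}=P$ with $s_\Lambda(y)<0$.

\begin{lem} \label{lem:cover}
If $\bar z$ is B-stationary and (A) holds, then $T$ is covered by the compact convex set
\begin{equation*}
\bar\Lambda=\{\lambda \,|\, \nabla f(\bar z)=\nabla F(\bar z)\lambda,\; \|\lambda\| \leq \kappa\|\nabla f(\bar z)\|\}.
\end{equation*}
\end{lem}

\begin{proof}
Put $\rho=\kappa\|\nabla f(\bar z)\|$ and fix $y \in T$. By GCQ, $\nabla f(\bar z)^Td \geq 0$ on $\mathcal T^{\rm lin}(\bar z)$. Together with (\ref{leb}), this gives
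\begin{equation*}
\nabla f(\bar z)^Td+\rho\|ty-\nabla F(\bar z)^Td\| \geq 0, \quad \forall d \in \R^n,\ t \geq 0.
\end{equation*}
The left side is convex in $(d,t)$ and is minimized at $(0,0)$. Its optimality condition yields $\lambda$ with $\|\lambda\| \leq \rho$, $\nabla f(\bar z)=\nabla F(\bar z)\lambda$ and $\lambda^Ty \geq 0$.
\end{proof}

The next proof follows the pattern of the approximate mean value theorem of Zagrodny \cite{zagrodny}.

\begin{lem} \label{lem:mcover}
If a compact convex set $\Lambda$ covers $T$, then $\Lambda \cap \M(T)$ covers $T$.
\end{lem}

\begin{proof}
It suffices to consider $p \in T$ with $\|p\| \leq 1$. Let $\rho=\max_{\lambda \in \Lambda}\|\lambda\|$, and for $0<\epsilon<1$ define
\begin{equation*}
\varphi_\epsilon(y,t)=s_\Lambda(y-tp)-\epsilon t+\tfrac{\epsilon}{2}\|y\|^2.
\end{equation*}
On $T \times [0,1]$ we have $s_\Lambda(y-tp) \geq s_\Lambda(y)-\rho \geq -\rho$. Hence $\varphi_\epsilon$ has a minimizer $(y^\epsilon,t^\epsilon)$ on this set. Since $\varphi_\epsilon(p,1)<0 \leq \varphi_\epsilon(y,0)$ for all $y \in T$, we obtain
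\begin{equation*}
t^\epsilon>0, \qquad \tfrac{\epsilon}{2}\|y^\epsilon\|^2 \leq \rho+1.
\end{equation*}
In particular, $\epsilon y^\epsilon \to 0$ as $\epsilon \to 0$.

At a minimizer of a finite convex function over a closed set, the negative of some subgradient is a limiting normal \cite[Theorem 8.15]{rw}. All subgradients of $s_\Lambda$ lie in $\Lambda$. Hence there is $\lambda^\epsilon \in \Lambda$ with
\begin{equation*}
\lambda^\epsilon+\epsilon y^\epsilon \in -N_T(y^\epsilon) \subseteq \M(T), \qquad
p^T\lambda^\epsilon+\epsilon \in N_{[0,1]}(t^\epsilon) \subseteq \R_+.
\end{equation*}
Any cluster point $\lambda$ of $\lambda^\epsilon$ as $\epsilon \to 0$ lies in $\Lambda \cap \M(T)$ and satisfies $\lambda^Tp \geq 0$.
\end{proof}

\subsubsection{B-stationarity implies the averaged condition}

\begin{thm} \label{thm:nec}
Let $\bar z$ be a B-stationary point of (\ref{gen}) at which (A) holds. Then every branch has a KKT multiplier that is a convex combination of M-multipliers of norm at most $\kappa\|\nabla f(\bar z)\|$.
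\end{thm}

\begin{proof}
By Lemmas \ref{lem:cover} and \ref{lem:mcover}, the compact convex set $\conv(\bar\Lambda \cap \M(T))$ covers $T$. Apply (\ref{meet}) to this set.
\end{proof}

\subsubsection{Branch multipliers imply B-stationarity}

The converse is the standard argument, as in \cite[Theorem 2.4]{wb}.

\begin{lem} \label{lem:suf}
If every member of a branch family has a KKT multiplier, then $\nabla f(\bar z) \in \mathcal T^{\rm lin}(\bar z)^*$, and $\bar z$ is B-stationary.
\end{lem}

\begin{proof}
For $d \in \mathcal T^{\rm lin}(\bar z)$, choose a member that contains $\nabla F(\bar z)^Td$, and a KKT multiplier $\lambda$ of it. Then $\nabla f(\bar z)^Td=\lambda^T\nabla F(\bar z)^Td \geq 0$.
\end{proof}

\subsubsection{Equivalence}

Theorem \ref{thm:nec} and Lemma \ref{lem:suf} give the following.

\begin{cor} \label{cor:avg}
Let $D$ be any closed set, and let (A) hold at $\bar z$. Relative to any branch family, $\bar z$ is B-stationary if and only if it is piecewise M-stationary on average.
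\end{cor}

The Guignard condition cannot be weakened. If the equivalence holds at $\bar z$ for every linear objective, then Lemma \ref{lem:suf} gives $\mathcal T(\bar z)^* \subseteq \mathcal T^{\rm lin}(\bar z)^*$, which is GCQ.

\subsection{Distinction from Extended M- and $\mathcal Q_M$-stationarity}

Extended M-stationarity \cite{gfrerer} concerns vectors $y=\nabla F(\bar z)^Td$ with $d$ critical. On such vectors, all multipliers have the same value $\lambda^Ty=\nabla f(\bar z)^Td$. Lemma \ref{lem:mcover} controls the sign of $\lambda^Ty$ for every $y \in T$, including those outside the range of the Jacobian. This is what allows the branch to be prescribed.

In the existence theorem for $\mathcal Q_M$-stationarity \cite[Theorem 4]{bg}, the branch carrying the M-multiplier is not prescribed. The example of Section \ref{eg:path} shows that it cannot be prescribed for general disjunctive programs. The next section gives a large class for which it can.

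\section{One M-Multiplier per Branch} \label{sec:one}

\subsection{Separating Fields}

The following lemma plays the role that the Poincar\'e--Miranda theorem has in \cite{harder2}. The use of a fixed point on a product of two convex sets is borrowed from the mean value inequality of Clarke and Ledyaev \cite{cl}.

\begin{lem} \label{lem:fix}
Let $P$ be a branch of a closed cone $T \subseteq \R^q$, and let $\mathcal S \subseteq \R^q$ be a closed cone. Let $\Psi$ assign a nonempty convex subset of $\mathcal S$ to each point of $P \times \R^q$. Assume that $\Psi$ has a closed graph, is bounded on bounded sets, and satisfies
\begin{equation} \label{sep}
w^T(y-x)<0, \quad \forall x \in P,\ y \notin T,\ w \in \Psi(x,y).
\end{equation}
Then every compact convex set $\Lambda$ that covers $T$ meets $\mathcal S \cap P^*$.
\end{lem}

\begin{proof}
We may assume $0 \notin \Lambda$. Then $L=\{y \,|\, s_\Lambda(y)<0\}$ is nonempty, convex and disjoint from $T$. Its closure is $\{y \,|\, s_\Lambda(y) \leq 0\}$, the polar cone of $\Lambda$.

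Let $Z_k$ be the convex hull of the first $k$ terms of a dense sequence in $P \times L$, and let $B_k$ be a closed ball containing $\Psi(Z_k)$. Kakutani's theorem applies on $Z_k \times B_k$ to the mapping
\begin{equation*}
(x,y,w) \mapsto \Bigl(\argmax_{(x',y') \in Z_k} w^T(y'-x')\Bigr) \times \Psi(x,y).
\end{equation*}
At a fixed point $(x^k,y^k,w^k)$, we have $w^k \in \mathcal S$ and, by (\ref{sep}),
\begin{equation*}
(w^k)^T(y-x) \leq (w^k)^T(y^k-x^k)<0, \quad \forall (x,y) \in Z_k.
\end{equation*}
Let $w$ be a cluster point of $w^k/\|w^k\|$. Then $w$ is a unit vector in $\mathcal S$, and $w^T(y-x) \leq 0$ for all $x \in P$ and all $y$ in the closure of $L$.

Taking $y=0$ gives $w \in P^*$. Taking $x=0$ shows that $w$ lies in the bipolar cone of $\Lambda$. This cone equals $\R_+\Lambda$, because $\Lambda$ is compact and convex and does not contain $0$. A positive multiple of $w$ therefore belongs to $\Lambda \cap \mathcal S \cap P^*$.
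\end{proof}

\begin{definition}
A separating field for a branch $P$ of a closed cone $T \subseteq \R^q$ is a continuous mapping $\psi:\R^q \to \M(T) \cap P^*$ such that $\psi(y)^Ty \leq 0$ for all $y$, with strict inequality for $y \notin T$.
\end{definition}

Three rules follow directly from the definition.
\begin{enumerate}[label=(F\arabic*)]
\item If $T$ is convex and $\Pi_T$ is the projection onto $T$, then $\Pi_T(y)-y$ is a separating field for $P=T$.
\item If $\psi_j$ is a separating field for $P_j \subseteq T_j$, $j=1,2$, then $(\psi_1,\psi_2)$ is one for $P_1 \times P_2 \subseteq T_1 \times T_2$.
\item If $B$ is an invertible matrix and $\psi$ is a separating field for $BP \subseteq BT$, then $B^T\psi(By)$ is one for $P \subseteq T$.
\end{enumerate}

\begin{thm} \label{thm:field}
Let $\bar z$ be a B-stationary point of (\ref{gen}) at which (A) holds. If a branch $P$ has a separating field, then there is an M-multiplier $\lambda \in P^*$ with $\|\lambda\| \leq \kappa\|\nabla f(\bar z)\|$.
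\end{thm}

\begin{proof}
For $x \in P$ we have $\psi(y)^T(y-x) \leq \psi(y)^Ty$. Apply Lemma \ref{lem:fix} with $\mathcal S=\M(T)$, $\Psi(x,y)=\{\psi(y)\}$ and $\Lambda=\bar\Lambda$.
\end{proof}

\subsection{Matroid and Knapsack Constraints}

Let $\Sigma$ be an independence system on a finite set $E$. A \emph{choice rule} is a mapping $\chi:2^E \to \Sigma$ such that, with $R(S)=S \setminus \chi(S)$,
\begin{enumerate}[label=(C\arabic*)]
\item $\chi(S)$ is a maximal independent subset of $S$;
\item $R(S) \subseteq R(S')$ whenever $S \subseteq S'$.
\end{enumerate}
Property (C2) is the substitutability condition of matching theory, which goes back to Kelso and Crawford \cite{kc}. Fleiner \cite{fleiner} used the fact that the greedy algorithm of a matroid has this property. Here it serves to make a field continuous.

\begin{lem} \label{lem:choice}
Let $E=\{\pm1,\dots,\pm q\}$, let $\chi$ be a choice rule for $\Sigma$, and let $I=\chi(E)$. Then the branch $P_I$ of $D_\Sigma$ has a separating field.
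\end{lem}

\begin{proof}
Define continuous functions
\begin{equation*}
r_e(y)=\sum_{S \subseteq E:\ e \in R(S)}\ \prod_{j \in S}\max\{y_j,0\}, \qquad
\psi(y)=-\sum_{e \in E}r_e(y)u_e.
\end{equation*}
The product is positive exactly when $S \subseteq \sigma(y)$. By (C2), it follows that
\begin{equation} \label{rpos}
r_e(y)>0 \iff e \in R(\sigma(y)).
\end{equation}
Hence $\psi(y)^Ty=-\sum_e r_e(y)y_e \leq 0$. If $y \notin D_\Sigma$, then $R(\sigma(y)) \neq \emptyset$ and the inequality is strict.

Fix $y$, and put $\lambda=\psi(y)$ and $J=\chi(\sigma(y))$. Then $\lambda_e=r_{-e}(y)-r_e(y)$. For $e \in J$, neither $e$ nor $-e$ belongs to $R(\sigma(y))$, so $\lambda_e=0$. If $\lambda_e<0$, then $e \in R(\sigma(y))$ by (\ref{rpos}). In that case $J \cup \{e\} \notin \Sigma$ by (C1), and $e \in R(E)=E \setminus I$ by (C2). The first of these facts gives $\lambda \in \M(D_\Sigma)$ by Lemma \ref{lem:normal}. The second gives $\lambda \in P_I^*$.
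\end{proof}

A \emph{knapsack system} has the form $\{S \,|\, \sum_{e \in S}c_e \leq c_0\}$ with $c_e,c_0 \geq 0$. Two systems $\Sigma_1,\Sigma_2$ on disjoint sets $E_1,E_2$ have the \emph{direct sum} $\{S_1 \cup S_2 \,|\, S_1 \in \Sigma_1, S_2 \in \Sigma_2\}$ and the \emph{union} $\Sigma_1 \cup \Sigma_2$, both on $E_1 \cup E_2$. Let $\mathfrak S$ be the smallest class that contains all matroids and all knapsack systems and is closed under these two operations.

\begin{lem} \label{lem:class}
Let $\Sigma \in \mathfrak S$ be a system on $E$.
\begin{enumerate}[label=(\roman*)]
\item Every maximal $I \in \Sigma$ equals $\chi(E)$ for some choice rule $\chi$.
\item For $J \in \Sigma$ and $E' \subseteq E \setminus J$, the minor $\{S \subseteq E' \,|\, S \cup J \in \Sigma\}$ belongs to $\mathfrak S$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue by induction on the construction of $\Sigma$.

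\emph{Matroids.} Order $E$ so that $I$ comes first. Let $R(S)$ consist of the elements of $S$ that are spanned by their predecessors in $S$. This set increases with $S$. Its complement in $S$ is the greedy basis of $S$, which is $I$ for $S=E$. Minors of matroids are matroids.

\emph{Knapsack systems.} Put $I$ first, followed by the other elements in order of nondecreasing weight. Let $\chi(S)$ be the longest independent initial segment of $S$. An element $e \in S$ is rejected exactly when $e$ and its predecessors in $S$ weigh more than $c_0$, which gives (C2). The first rejected element lies outside $I$, so no later element is lighter. This gives (C1), and $\chi(E)=I$ by maximality. A minor is a knapsack system with capacity $c_0-\sum_{e \in J}c_e$.

\emph{Direct sums.} Apply the rules, and take minors, separately in each summand.

\emph{Unions.} Assume $I \in \Sigma_1$. Take a rule $\chi_1$ with $\chi_1(E_1)=I$, and any rule $\chi_2$ for $\Sigma_2$. With $S_j=S \cap E_j$, put $\chi(S)=\chi_1(S_1)$ if this set is nonempty, and $\chi(S)=\chi_2(S_2)$ otherwise. Then (C1) holds and $\chi(E)=I$. The rejected set is $R_1(S_1) \cup S_2$ in the first case and $R_1(S_1) \cup R_2(S_2)$ in the second. The first case occurs exactly when $S_1$ contains an independent singleton, so it persists as $S$ grows. This proves (C2).

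A minor of a union with $J=\emptyset$ is a union of minors. If $\emptyset \neq J \in \Sigma_j$, it is the direct sum of a minor of $\Sigma_j$ and a matroid of rank zero.
\end{proof}

Suppose that $D=D_\Sigma$. Put $\bar J=\sigma(F(\bar z))$ and $\bar E=\bar J \cup (-\bar J)$. For small $y$ we have $\sigma(F(\bar z)+y)=\bar J \cup (\sigma(y) \setminus \bar E)$. Consequently,
\begin{equation*}
T=D_{\bar\Sigma}, \qquad \bar\Sigma=\{S \subseteq E \,|\, \bar J \cup (S \setminus \bar E) \in \Sigma\}.
\end{equation*}
Piecewise M-stationarity is understood relative to the standard family of $D_{\bar\Sigma}$.

\begin{thm} \label{thm:sign}
Let $D=D_\Sigma$ with $\Sigma \in \mathfrak S$, and let $\bar z$ be a feasible point of (\ref{gen}) at which GCQ holds. Then B-stationarity and piecewise M-stationarity of $\bar z$ are equivalent. The M-multipliers can be chosen with norm at most $\kappa\|\nabla f(\bar z)\|$, where $\kappa$ is any constant satisfying (\ref{leb}).
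\end{thm}

\begin{proof}
The problem is disjunctive, so (A) holds. The system $\bar\Sigma$ is the direct sum of the free matroid on $\bar E$ and a minor of $\Sigma$, so $\bar\Sigma \in \mathfrak S$ by Lemma \ref{lem:class}(ii). By Lemmas \ref{lem:class}(i) and \ref{lem:choice}, every standard branch has a separating field. Theorem \ref{thm:field} and Lemma \ref{lem:suf} give the two implications.
\end{proof}

Direct sums correspond to products of constraint sets. Theorem \ref{thm:sign} therefore applies to any problem that combines constraints of the following types, each imposed on its own vector $y=y(z)$ of smooth functions.
\begin{itemize}
\item $y \geq 0$, with support independent in a matroid. Uniform matroids give inequalities, equations and complementarity pairs, and hence (\ref{mpcc}). They also give vertical complementarity $\min_i y_i=0$, SOS1 constraints, and cardinality constraints on nonnegative variables. Other matroids express that $y$ is a basic solution of a linear system, or a flow supported on a forest.
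\item $y \geq 0$, with a fixed-charge budget $\sum_{i:\,y_i>0}c_i \leq c_0$.
\item Vanishing constraints $y_1 \geq 0$, $y_1y_2 \leq 0$, and or-constraints $\min\{y_1,y_2\} \leq 0$. The first is the matroid with circuits $\{-1\}$ and $\{1,2\}$. The second has the single circuit $\{1,2\}$.
\item Switching constraints $y_1y_2=0$, given by the union of the free matroids on $\{\pm1\}$ and $\{\pm2\}$.
\end{itemize}

\subsection{Overlapping Complementarity Constraints}

To state when one M-multiplier is guaranteed, we make the following definition.

\begin{definition}
A branch $P$ of a closed cone $D_0$ is exact if the following holds. For every problem
\begin{equation*}
\min \; f(z) \quad {\rm s.t.} \quad g(z) \leq 0, \;\; h(z)=0, \;\; Y(z) \in D_0
\end{equation*}
with continuously differentiable data, and every B-stationary point $\bar z$ with $Y(\bar z)=0$ at which (A) holds, there is an M-multiplier with $\lambda^Y \in P^*$.
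\end{definition}

A branch with a separating field is exact, by (F1), (F2) and Theorem \ref{thm:field}. In the other direction, the test problem (\ref{test}) shows that $P$ is not exact if there are $\lambda^0,\lambda^1$ satisfying (\ref{two}) such that
\begin{equation} \label{miss}
\lambda^t \notin \M(D_0) \cap P^*, \quad \forall t \in [0,1].
\end{equation}

\begin{cor} \label{cor:graph}
All standard branches of $D_\Gamma$ are exact if and only if $\Gamma$ has no induced path on four vertices. For such graphs, Theorem \ref{thm:sign} applies to $D_\Gamma$.
\end{cor}

\begin{proof}
If a graph with at least two vertices has no such path, then it or its complement is disconnected \cite{seinsche}. Its system of stable sets is accordingly a direct sum or a union of the systems of two smaller induced subgraphs. By induction, the system belongs to $\mathfrak S$. The elements $-1,\dots,-q$ are added as a direct summand of rank zero. Lemmas \ref{lem:class} and \ref{lem:choice} now provide the separating fields.

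Conversely, let the vertices $1,2,3,4$ induce a path in this order. Extend (\ref{path}) by $\lambda_i^t=1$ for all other vertices. Then (\ref{two}) still holds. The added components never vanish, so the argument of Section \ref{eg:path} gives (\ref{miss}) for every $P_I$ with $I \supseteq \{1,4\}$.
\end{proof}

We do not have a corresponding classification of all independence systems.

\section{Complementarity over Convex Cones} \label{sec:cone}

For a closed convex cone $K \subseteq \R^m$, let
\begin{equation*}
D_K=\{(a,b) \in K \times K^* \,|\, a^Tb=0\},
\end{equation*}
and consider
\begin{equation} \label{cone}
\min \; f(z) \quad {\rm s.t.} \quad g(z) \leq 0, \;\; h(z)=0, \;\; (G(z),H(z)) \in D_K.
\end{equation}
Here $T=T_0 \times T_1$, where $T_0$ is the convex polyhedral cone belonging to $(-g,-h)$, and $T_1$ is the tangent cone of $D_K$ at $(G(\bar z),H(\bar z))$.

\subsection{Piecewise C-Stationarity}

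Let $\bar w=G(\bar z)-H(\bar z)$, and let $\mathcal W$ be the Clarke Jacobian of the projection $\Pi_K$ at $\bar w$. Following the approach of \cite{ss,dsy,yz}, we call a multiplier a \emph{C-multiplier} if $(\lambda^g,\lambda^h) \in T_0^*$ and
\begin{equation} \label{cmult}
\lambda^G=(I-W)^T\zeta, \quad \lambda^H=W^T\zeta \quad \text{for some } W \in \mathcal W,\ \zeta \in \R^m.
\end{equation}
For $K=\R^m_+$ and $i \in \beta(\bar z)$, this reads $\lambda_i^G=\theta_i\zeta_i$, $\lambda_i^H=(1-\theta_i)\zeta_i$ with $\theta_i \in [0,1]$. As observed in \cite{wb}, a KKT multiplier of a branch has this form exactly when it satisfies (\ref{pw}). The proof of \cite[Theorem 2.3]{wb} takes the branch multipliers in this form without showing that such a choice exists. The next theorem proves that it does, for general cones.

\begin{thm} \label{thm:clarke}
Let (A) hold at a feasible point $\bar z$ of (\ref{cone}), and let $\Pi_K$ be directionally differentiable at $\bar w$. Then $\bar z$ is B-stationary if and only if, for every branch $P$ of $T_1$, there is a C-multiplier with $(\lambda^G,\lambda^H) \in P^*$.
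\end{thm}

The differentiability assumption holds for every $K$ if $\bar w=0$, by homogeneity. It holds at every point if $K$ is polyhedral, or is a product of second-order and semidefinite cones \cite{sunsun}.

\begin{proof}
Sufficiency is Lemma \ref{lem:suf} for the branches $T_0 \times P$. Let $\bar z$ be B-stationary, and fix $P$.

\emph{An equation for $T_1$.} Let $\pi$ be the directional derivative of $\Pi_K$ at $\bar w$. By Moreau's decomposition, $D_K=\{(\Pi_K(w),\Pi_K(w)-w) \,|\, w \in \R^m\}$. Since $\Pi_K$ is Lipschitz, so is $\pi$, and
\begin{equation*}
T_1=\{y \,|\, \phi(y)=0\}, \qquad \text{where } \phi(a,b)=a-\pi(a-b).
\end{equation*}
The Clarke Jacobian is upper semicontinuous with compact convex values, and it satisfies the mean value theorem \cite[Propositions 2.6.2 and 2.6.5]{clarke}. Apply that theorem between $\bar w+tw$ and $\bar w+tw'$, divide by $t$, and let $t \downarrow 0$. This gives $\pi(w)-\pi(w')=W(w-w')$ for some $W \in \mathcal W$. Put
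\begin{equation*}
\mathcal A=\{[\,I-W \;\; W\,] \,|\, W \in \mathcal W\}.
\end{equation*}
For $x \in P$ and $y \in \R^{2m}$, there is thus $A \in \mathcal A$ with $A(y-x)=\phi(y)-\phi(x)=\phi(y)$.

\emph{The fixed point.} Let $\mathcal S$ be the cone of pairs (\ref{cmult}). It is closed, because $\zeta=\lambda^G+\lambda^H$ and $\mathcal W$ is compact. Define
\begin{equation*}
\Psi(x,y)=\{-A^T\phi(y) \,|\, A \in \mathcal A,\; A(y-x)=\phi(y)\} \subseteq \mathcal S.
\end{equation*}
This mapping has nonempty convex values and a closed graph, and it is bounded on bounded sets. Every element of $\Psi(x,y)$ has inner product $-\|\phi(y)\|^2$ with $y-x$, so (\ref{sep}) holds for $T_1$.

Finally, let
\begin{equation*}
\Lambda=\{(\lambda^G,\lambda^H) \,|\, \lambda \in \bar\Lambda,\; (\lambda^g,\lambda^h) \in T_0^*\}.
\end{equation*}
This set is compact and convex. It covers $T_1$, by Lemma \ref{lem:cover} and by (\ref{meet}) applied to the branches $T_0 \times \R_+y$ with $y \in T_1$. Lemma \ref{lem:fix} gives a point of $\Lambda \cap \mathcal S \cap P^*$.
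\end{proof}

\subsection{Piecewise M-Stationarity and Split Faces}

It remains to decide when M-multipliers can be used in place of C-multipliers. We do this at the vertex of a \emph{proper} cone $K$, that is, a closed convex cone that is pointed and has nonempty interior.

For an exposed face $C$ of $K$, including $\{0\}$ and $K$, put $C'=K^* \cap C^\perp$. Then $C=K \cap (C')^\perp$. The cones
\begin{equation*}
P_C=C \times C'
\end{equation*}
form a branch family of $D_K$, since $(a,b) \in D_K$ lies in $P_C$ for $C=K \cap b^\perp$. For the orthant, they are the usual MPCC branches. The face $C$ is \emph{split} if $K=C+\tilde C$ for a closed convex cone $\tilde C$ with $\spn C \cap \spn \tilde C=\{0\}$.

\begin{lem} \label{lem:alt}
Every $(\lambda^G,\lambda^H) \in \M(D_K)$ satisfies at least one of the following:
\begin{enumerate}[label=(\roman*)]
\item $\lambda^G \in K^*$;
\item $\lambda^H \in K$;
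\item $a^T\lambda^G=b^T\lambda^H=0$ for some $(a,b) \in D_K$ with $\|a\|=\|b\|=1$.
\end{enumerate}
\end{lem}

\begin{proof}
Each alternative defines a closed set, so we may assume that $-(\lambda^G,\lambda^H)$ is a regular normal at some $(a,b) \in D_K$. If $b=0$, then $(a+K) \times \{0\} \subseteq D_K$, which gives (i). Likewise, $a=0$ gives (ii). Otherwise $a$ and $b$ can be scaled independently within $D_K$, which gives (iii).
\end{proof}

\begin{thm} \label{thm:split}
Let $C$ be an exposed face of a proper cone $K$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $C$ is split;
\item the branch $P_C$ of $D_K$ has a separating field;
\item the branch $P_C$ of $D_K$ is exact.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{A field for split faces.} Let $C$ be split. After a change of variables $(a,b) \mapsto (Ba,B^{-T}b)$, we have $K=K_1 \times K_2$ and $C=K_1 \times \{0\}$. Then $P_C$ is the product of the branch $K_1 \times \{0\}$ of $D_{K_1}$ and the branch $\{0\} \times K_2^*$ of $D_{K_2}$. By (F2), (F3) and the symmetry between $a$ and $b$, it suffices to treat $P=\{0\} \times K^*$.

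Given $(a,b) \in \R^{2m}$, put
\begin{equation*}
\hat b=\Pi_{K^*}(b), \quad \eta=\Pi_{K^*}(-a), \quad \omega=\Pi_K(-b), \quad r=\max\{a^T\hat b,0\},
\end{equation*}
and define $\psi(a,b)=(\eta-r\hat b,\ \omega)$. This mapping is continuous and takes values in $P^*=\R^m \times K$. Moreover,
\begin{equation*}
\psi(a,b)^T(a,b)=-\|\eta\|^2-r^2-\|\omega\|^2,
\end{equation*}
which vanishes only on $D_K$. Moreau's decomposition gives $\omega^T\hat b=0$. For every $(a',b') \in D_K$, we therefore have
\begin{equation*}
\psi(a,b)^T(a',b'-\hat b) \geq -r\hat b^Ta'=r(b'-\hat b)^Ta' \geq -r\|a'\|\,\|b'-\hat b\|.
\end{equation*}
Thus $-\psi(a,b)$ is a regular normal to $D_K$ at $(0,\hat b)$, and $\psi(a,b) \in \M(D_K)$.

This proves that (i) implies (ii), and we have already seen that (ii) implies (iii). For the rest of the proof, suppose that $C$ is not split. We construct $\lambda^0,\lambda^1$ satisfying (\ref{two}) and (\ref{miss}).

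\emph{Two exposed rays.} Let $\tilde C$ be the closed convex cone generated by the exposed rays of $K$ that are not contained in $C$. Define $\tilde C'$ in the same way from $K^*$ and $C'$. A proper cone is the closed convex cone generated by its exposed rays \cite[Corollary 18.7.1]{rock}, and the sum of two closed convex subcones of a proper cone is closed. Hence
\begin{equation*}
K=C+\tilde C, \qquad K^*=C'+\tilde C'.
\end{equation*}
If $\tilde C$ were orthogonal to $\tilde C'$, every vector of $\spn C \cap \spn\tilde C$ would be orthogonal to $K^*$, and $C$ would be split. So there are unit vectors $\bar a \notin C$ and $\bar b \notin C'$, generating exposed rays of $K$ and $K^*$, with $\bar a^T\bar b>0$. Choose $u \in K^*$ and $v \in K$ with
\begin{equation*}
K \cap u^\perp=\R_+\bar a, \qquad K^* \cap v^\perp=\R_+\bar b.
\end{equation*}

Since $\bar b \notin K^* \cap C^\perp$, there is $a^1 \in C$ with $\bar b^Ta^1>0$. Since $\bar a \notin K \cap (C')^\perp$, there is $b^1 \in C'$ with $\bar a^Tb^1>0$. Take interior points $a^\circ$ of $K$ and $b^\circ$ of $K^*$ so close to the origin that $\mu=b^\circ-\bar b$ and $\nu=a^\circ-\bar a$ satisfy
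\begin{equation} \label{signs}
\mu^T\bar a<0, \quad \mu^Ta^1<0, \quad \nu^T\bar b<0, \quad \nu^Tb^1<0.
\end{equation}

\emph{A strict inequality.} We claim that, for $\tau>0$ large enough,
\begin{equation} \label{det}
\tau^2(u^Ta)(v^Tb)>(\mu^Ta)(\nu^Tb), \quad \forall (a,b) \in D_K \text{ with } a,b \neq 0.
\end{equation}
By homogeneity, we may restrict to the compact set on which $\|a\|=\|b\|=1$. The product $(u^Ta)(v^Tb)$ is nonnegative there, and it vanishes only if $a=\bar a$ or $b=\bar b$. If $a=\bar a$, then $\bar a^Tb=0$, so $\nu^Tb=(a^\circ)^Tb>0$, while $\mu^Ta<0$. If $b=\bar b$, then in the same way $\mu^Ta>0>\nu^Tb$. In both cases the right side of (\ref{det}) is negative. Hence $(u^Ta)(v^Tb)$ is bounded away from zero on the compact subset where the right side is nonnegative. This proves the claim.

\emph{The test problem.} Put
\begin{equation*}
\lambda^0=(\mu,\tau v), \qquad \lambda^1=(\tau u,\nu).
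\end{equation*}
If (\ref{two}) failed at $(a,b) \in D_K$, we would have $-\mu^Ta>\tau v^Tb \geq 0$ and $-\nu^Tb>\tau u^Ta \geq 0$. Then $a,b \neq 0$, and the product of these inequalities contradicts (\ref{det}). So (\ref{two}) holds.

For $0<t<1$, the components of $\lambda^t$ are
\begin{equation*}
\lambda^G=(1-t)\mu+t\tau u, \qquad \lambda^H=(1-t)\tau v+t\nu.
\end{equation*}
By (\ref{signs}), $\bar a^T\lambda^G<0$ and $\bar b^T\lambda^H<0$. This excludes alternatives (i) and (ii) of Lemma \ref{lem:alt}. Alternative (iii) would mean that
\begin{equation*}
\begin{bmatrix}\mu^Ta & \tau u^Ta\\ \tau v^Tb & \nu^Tb\end{bmatrix}
\begin{bmatrix}1-t\\ t\end{bmatrix}=0,
\end{equation*}
but this matrix is nonsingular by (\ref{det}). Hence $\lambda^t \notin \M(D_K)$ for $0<t<1$.

Finally, $(a^1,0)$ and $(0,b^1)$ belong to $P_C$. By (\ref{signs}), neither $\lambda^0$ nor $\lambda^1$ belongs to $P_C^*$. Thus (\ref{miss}) holds, and $P_C$ is not exact.
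\end{proof}

\subsection{Characterization of Simplicial Cones}

A cone in $\R^m$ is \emph{simplicial} if it is generated by a basis of $\R^m$.

\begin{cor} \label{cor:simp}
For a proper cone $K$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item In every problem (\ref{cone}), at every feasible point with $G(\bar z)=H(\bar z)=0$ at which (A) holds, B-stationarity is equivalent to piecewise M-stationarity relative to the branches $T_0 \times P_C$.
\item $K$ is simplicial.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma \ref{lem:suf} and Theorem \ref{thm:split}, (i) holds exactly when all exposed faces of $K$ are split. This is the case for a simplicial cone.

Conversely, suppose that all exposed faces are split. Choose a basis $a^1,\dots,a^m$ of $\R^m$ consisting of generators of exposed rays, and write $K=\R_+a^i+\tilde C_i$ with $a^i \notin \spn\tilde C_i$. For $j \neq i$, the ray of $a^j$ is extreme and different from that of $a^i$, so $a^j \in \tilde C_i$. Hence $\spn\tilde C_i=\spn\{a^j \,|\, j \neq i\}$, and the $i$th coordinate in this basis is nonnegative on $K$. As this holds for every $i$, the basis generates $K$.
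\end{proof}

In particular, (i) fails for every second-order cone of dimension at least three and every semidefinite cone of order at least two. For an explicit instance, take $K=\{a \in \R^3 \,|\, a_3 \geq \|(a_1,a_2)\|\}$. In the test problem (\ref{test}) with $D_0=D_K$, use the segment
\begin{equation*}
\lambda^G=(-3,0,1+s), \qquad \lambda^H=(-3,0,1-s), \qquad -2 \leq s \leq 2.
\end{equation*}
The values $s=2$ and $s=-2$ give KKT multipliers of the branches $K \times \{0\}$ and $\{0\} \times K$. The other branches are $\R_+a \times \R_+b$ with $a=(\cos\theta,\sin\theta,1)$ and $b=(-\cos\theta,-\sin\theta,1)$, and $s=2\cos\theta$ gives a KKT multiplier of each. Hence the origin is a global minimizer.

The branch $\theta=\pi/2$ requires $|s| \leq 1$. For these values, neither $\lambda^G$ nor $\lambda^H$ lies in $K=K^*$, and $a^T\lambda^G+b^T\lambda^H=2$ for every $\theta$. By Lemma \ref{lem:alt}, this branch has no M-multiplier. It does have the C-multiplier promised by Theorem \ref{thm:clarke}, namely the one with $s=0$ and $W=I/2$.

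\begin{thebibliography}{99}

\bibitem{bch} M.~Benko, M.~\v{C}ervinka and T.~Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, \emph{Set-Valued Var. Anal.} 30 (2022), 143--177.

\bibitem{bg} M.~Benko and H.~Gfrerer, New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints, \emph{Optimization} 67 (2018), 1--23. Numbering as in arXiv:1611.08206.

\bibitem{clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{cl} F.~H. Clarke and Yu.~S. Ledyaev, Mean value inequalities, \emph{Proc. Amer. Math. Soc.} 122 (1994), 1075--1083.

\bibitem{dsy} C.~Ding, D.~Sun and J.~J. Ye, First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints, \emph{Math. Program.} 147 (2014), 539--579.

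\bibitem{fko} M.~L. Flegel, C.~Kanzow and J.~V. Outrata, Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints, \emph{Set-Valued Anal.} 15 (2007), 139--162.

\bibitem{fleiner} T.~Fleiner, A fixed-point approach to stable matchings and some applications, \emph{Math. Oper. Res.} 28 (2003), 103--126.

\bibitem{gfrerer} H.~Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, \emph{SIAM J. Optim.} 24 (2014), 898--931.

\bibitem{harder1} F.~Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints, arXiv:2011.04474, 2020.

\bibitem{harder2} F.~Harder, New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623, 2021.

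\bibitem{kc} A.~S. Kelso and V.~P. Crawford, Job matching, coalition formation, and gross substitutes, \emph{Econometrica} 50 (1982), 1483--1504.

\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{ss} H.~Scheel and S.~Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, \emph{Math. Oper. Res.} 25 (2000), 1--22.

\bibitem{seinsche} D.~Seinsche, On a property of the class of $n$-colorable graphs, \emph{J. Combin. Theory Ser. B} 16 (1974), 191--193.

\bibitem{sunsun} D.~Sun and J.~Sun, L\"owner's operator and spectral functions in Euclidean Jordan algebras, \emph{Math. Oper. Res.} 33 (2008), 421--445.

\bibitem{wb} K.~Wang and L.~T. Biegler, Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints, arXiv:2603.23389, 2026.

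\bibitem{yz} J.~J. Ye and J.~Zhou, First-order optimality conditions for mathematical programs with second-order cone complementarity constraints, \emph{SIAM J. Optim.} 26 (2016), 2820--2846.

\bibitem{zagrodny} D.~Zagrodny, Approximate mean value theorem for upper subderivatives, \emph{Nonlinear Anal.} 12 (1988), 1413--1428.

\end{thebibliography}

\end{document}
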